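\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[UKenglish]{babel}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\T}{\bm{T}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rank}{rank}
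\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Li}{Li}

\title[Angles of Polyhedral Cones]{Angles of Polyhedral Cones: A complete system of relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The internal and external angles of a polyhedron, and with them the conic intrinsic volumes, are linked by the linear relations of Gram and Sommerville and by the quadratic relations of McMullen. This article shows that there are no others: for every pointed polyhedral cone and every convex polytope, these relations generate all polynomial identities between the angles that hold throughout its combinatorial type. It is also shown that every algebraic relation between the solid angles of finitely many cones that persists under linear transformations follows from linear relations obtained by dissection. The proofs rest on the Schl\"afli formula and an inequality of Ax--Schanuel type. In addition, it is proved that no closed formula reduces the solid angle of a pointed cone of even dimension at least four to angles of lower dimension, and that from dimension eight on classical polylogarithms do not help.
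\end{abstract}

\maketitle

\section{Introduction}

The study of relations between the angles of a polyhedron begins with the angle sum of a plane triangle. In higher dimensions the basic results are the linear relations of Gram for polytopes and of Sommerville for cones~\cite{Som,PS}, and the quadratic relations between internal and external angles found by McMullen~\cite{McM}. These identities have gained a new audience through the conic intrinsic volumes, which are bilinear expressions in the angles and govern phase transitions in convex optimization~\cite{ALMT}. Amelunxen and Lotz~\cite{AL} derive from them a list of further identities, among them the Gauss--Bonnet relation and Gr\"unbaum's relations~\cite{Gru} between the intrinsic volumes of the faces of a cone. This raises the question whether the list is complete. The question has a practical side. Sommerville's relation computes every angle of odd dimension from angles of lower dimension, and an undiscovered identity might do the same in even dimension.

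The completeness results in the literature concern linear relations between \emph{sums} of angles, valid for a large class of polytopes at once. That Gram's relation is the only such relation between the angle sums of all $d$-polytopes goes back to H\"ohn~\cite{Hoehn}, see also~\cite{PS}. Camenga~\cite{Cam} treated simplices and simplicial polytopes, and Backman, Manecke and Sanyal~\cite{BMS} treated flag-angles and generalized angles.

The aim of this article is to determine all \emph{algebraic} relations between the \emph{individual} angles, for \emph{each} combinatorial type. For every pointed cone they are generated by the relations of Sommerville and McMullen, and for every polytope one only has to add those of Gram. This remains true if a relation is only required to hold for small linear perturbations of the cone, or small projective perturbations of the polytope, and if its coefficients may depend algebraically on the perturbation. For an arbitrary finite collection of cones, such as the regions of a hyperplane arrangement, we show that the solid angles satisfy no algebraic relations under linear transformations beyond those generated by dissection and reflection in the origin. Finally, we rule out closed formulas of a much more general kind, in which algebraic functions, exponentials, logarithms and lower-dimensional angles may be nested arbitrarily.

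The method is to read the Schl\"afli formula as a differential equation in the incidence algebra of the face lattice. The two-dimensional angles then determine a nilpotent Lie algebra, the Lie algebra determines all relations, and in the cases just mentioned it can be computed by combinatorial arguments. Throughout, we are concerned with identities that hold in families. We do not discuss inequalities, nor arithmetic questions such as the rationality of a particular angle.

Section~\ref{sec:prelim} recalls the classical relations, the Schl\"afli formula and some differential algebra. In Section~\ref{sec:trans} we prove a transcendence theorem for the angles in an arbitrary analytic family of polyhedra. Section~\ref{sec:solid} applies it to solid angles and hyperplane arrangements, and Section~\ref{sec:complete} contains the completeness theorems for cones, intrinsic volumes and polytopes. Section~\ref{sec:closed} deals with closed formulas and ends with applications to intrinsic volumes and the statistical dimension.

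\subsection{Notation and conventions}
Vectors and linear transformations of $\R^d$ are set in boldface. All cones are polyhedral. By a \emph{polyhedron} we mean a pointed cone or a convex polytope, and faces are non-empty. We write $\F_k(P)$ for the set of $k$-dimensional faces of $P$, and $L_F$ for the linear subspace parallel to the affine hull of a face $F$. The imaginary unit is $\ii$, and analytic means real analytic, possibly with complex values.

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{AL,McM,PS} for the facts about angles that are recalled here, and to~\cite{Ax,Ros} for the differential algebra.

\subsection{Angles}
The \emph{solid angle} $\alpha(K)$ of a cone $K$, pointed or not, is the probability that a standard Gaussian vector in $\lin(K)$ lies in $K$. For faces $F\subseteq G$ of a polyhedron, let $T_FG$ be the tangent cone of $G$ at $F$. It has linear span $L_G$ and lineality space $L_F$. The \emph{internal} and \emph{external} angles are
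\[
 \beta(F,G)=\alpha(T_FG),\qquad \gamma(F,G)=\alpha\big((T_FG)^\circ\big).
\]
We call $\dim G-\dim F$ the \emph{length} of these angles. An angle is \emph{planar} if it has length two, and \emph{even} if its length is even and positive. Angles of length zero and one equal $1$ and $\frac12$, respectively. The intrinsic volumes and the statistical dimension of a pointed cone $C$ are
\begin{equation}\label{eq:iv}
 v_k(C)=\sum_{F\in\F_k(C)}\beta(\vct0,F)\,\gamma(F,C),\qquad \delta(C)=\sum_k k\,v_k(C).
\end{equation}

\subsection{The classical relations}\label{sec:classical}
Given finitely many polyhedra, consider the disjoint union of their face posets. Its \emph{incidence algebra} consists of the complex matrices $X$ with $X(F,G)=0$ unless $F\le G$, and is spanned by the matrix units $E_{FG}$ with $F\leq G$. A matrix has \emph{degree} $\ell$ if it is supported on pairs with $\dim G-\dim F=\ell$. The map $X\mapsto\overline X$ that multiplies the component of degree $\ell$ by $(-1)^\ell$ is an algebra automorphism. We write $\mathfrak e$ for the span of the $E_{FG}$ of positive even degree.

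We regard $\beta$ and $\gamma$ as elements of the incidence algebra, and set $\zeta(F,G)=1$ for $F\le G$. The relations of Sommerville and McMullen then read
\begin{align}
 \beta&=\zeta\overline\beta, \label{eq:S}\\
 \beta\gamma&=\zeta. \label{eq:M}
\end{align}
The first is the polar form of~\cite[Thm.~4.1]{AL}, and the second says that the intrinsic volumes of each $T_FG$ add up to one. They imply the Gauss--Bonnet relation $\overline\beta\gamma=1$, and hence $\gamma=\overline\gamma\zeta$. For a face $G$ of a polytope one has, in addition, Gram's relation
\begin{equation}\label{eq:G}
 \sum_{F\le G}(-1)^{\dim F}\beta(F,G)=0\qquad\text{if }\dim G\ge1 .
\end{equation}
For an angle of odd length, the identities $\beta=\zeta\overline\beta$ and $\gamma=\overline\gamma\zeta$ give
\begin{equation}\label{eq:odd}
\begin{aligned}
 2\beta(F,G)&=\sum_{F<H\le G}(-1)^{\dim G-\dim H}\beta(H,G),\\
 2\gamma(F,G)&=\sum_{F\le H<G}(-1)^{\dim H-\dim F}\gamma(F,H).
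\end{aligned}
\end{equation}
By induction, every $\beta(F,G)$ is an affine function of the even angles $\beta(H,G)$ with $H\ge F$, in which the longest of these occur with coefficient $1$ or $\frac12$. The same holds for $\gamma(F,G)$ and the even angles $\gamma(F,H)$ with $H\le G$. In view of~\eqref{eq:M}, all angles within an interval $[F,G]$ are polynomials in the even internal angles within that interval, and also in the even external ones.

\subsection{Families and the Schl\"afli formula}
Let $M\subset\R^p$ be an open ball with coordinates $t=(t_1,\dots,t_p)$. An \emph{analytic family} consists of finitely many polyhedra depending on $t\in M$. Each is given by its vertices, or by one generator of each ray. These points $\vct x_i(t)$ are analytic in $t$, and the labelled face posets do not depend on $t$. We write $\vct x$ for the list of all their coordinates. The family is \emph{algebraic} if these coordinates are algebraic over $\CC(t)$.

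\begin{example}\label{ex:families}
The \emph{linear images} of polyhedra $P_1,\dots,P_n\subseteq\R^d$ form the algebraic family $\T P_1,\dots,\T P_n$, where $\T$ ranges over any ball in $GL_d(\R)$. The \emph{projective images} of a polytope are its images under $\vct y\mapsto\T\vct y/(1+\langle\vct a,\vct y\rangle)$, where $(\T,\vct a)$ ranges over a small ball around $(\vct I,\vct 0)$.
\end{example}

A \emph{relation} between finitely many analytic functions on $M$ is a polynomial with coefficients in $\CC(t)$ that vanishes when the functions are substituted for its variables. The relations form an ideal. Functions that are algebraically independent over $\CC(t)$ remain so over any algebraic extension. In the theorems below one may therefore also allow algebraic coefficients, such as the edge lengths or the volumes of the faces of a polytope.

Let $\Theta$ be the component of degree two of $\beta$, that is, the matrix of planar internal angles. The Schl\"afli formula~\cite{Mil} states that in a smooth family of spherical $n$-polytopes of fixed combinatorial type, $n\geq2$, the differential of the volume is $\frac1{n-1}\sum_H\operatorname{vol}_{n-2}(H)\,\dd\varphi_H$. Here $H$ runs over the faces of codimension two and $\varphi_H$ is the dihedral angle at $H$. Since $\operatorname{vol}(S^n)=\frac{2\pi}{n-1}\operatorname{vol}(S^{n-2})$, this becomes $\dd\beta(F,G)=\sum_H\beta(F,H)\,\dd\Theta(H,G)$, or
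\begin{equation}\label{eq:schlaefli}
 \dd\beta=\beta\,\dd\Theta .
\end{equation}
The planar angles in an analytic family are analytic, and by~\eqref{eq:schlaefli} and~\eqref{eq:M} so are all the others.

\subsection{Some differential algebra}
Let $\MM$ be the field of fractions of the ring of analytic functions on $M$, and let $\Omega$ be the $\MM$-vector space of K\"ahler differentials of $\MM$ over $\CC$. We denote the universal derivation by $\D\colon\MM\to\Omega$, to distinguish it from the ordinary differential $\dd$. The dimension of the span of $\D f_1,\dots,\D f_s$ equals the transcendence degree of $\CC(f_1,\dots,f_s)$ over $\CC$.

The map $\D$ extends to the exterior algebra of $\Omega$ and obeys the usual rules. Each partial derivative $\partial_j=\partial/\partial t_j$ defines a contraction $\iota_j$ with $\iota_j(\D f)=\partial_jf$, and a Lie derivative $\mathcal L_j=\iota_j\D+\D\iota_j$, which satisfies $\mathcal L_j(f\omega)=(\partial_jf)\,\omega+f\mathcal L_j\omega$. We need the following standard consequence of~\cite[Prop.~4]{Ros}.

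\begin{lemma}\label{lem:ros}
Let $\theta_1,\dots,\theta_n$ be analytic functions that are linearly independent over $\Q$ modulo constants, and let $u_j=e^{2\pi\ii\theta_j}$. Then the forms $\D\theta_j-\D u_j/(2\pi\ii u_j)$ are linearly independent over $\CC$.
\end{lemma}

\begin{proof}
The cited result says that if $b_1,\dots,b_s\in\CC$ are linearly independent over $\Q$ and $\sum_lb_l\,\D w_l/w_l=\D v$, then all $w_l$ are constant. Given a linear dependence with coefficients $c_j$, choose a basis $b_1,\dots,b_s$ of the additive group they generate, and write $c_j=\sum_ln_{jl}b_l$ with $n_{jl}\in\Z$. Then each $w_l=\prod_ju_j^{n_{jl}}$ is constant. Hence so is $\sum_jn_{jl}\theta_j$, and all $n_{jl}$ vanish.
\end{proof}

\section{A transcendence theorem for angles}\label{sec:trans}

Ax's theorem~\cite{Ax} on the exponential function implies that, in an algebraic family, all relations between planar angles come from linear relations with rational coefficients. The goal of this section is to show that the same linear relations control the angles of every length.

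Given an analytic family, let $\g_2$ be the space of complex matrices of degree two that are annihilated by every linear form $\lambda$, with rational coefficients, for which $\lambda(\Theta)$ is constant. The \emph{Lie algebra of the family} is the Lie algebra $\g$ generated by $\g_2$ under the commutator. It is graded and consists of nilpotent matrices. Thus $\exp\g$ is an algebraic group, and the logarithm identifies it, as a variety, with the affine space $\g$.

\begin{theorem}\label{thm:trans}
Consider an analytic family of polyhedra with Lie algebra $\g$, and let $\beta_0$ be the value of $\beta$ at some point of $M$. Then $\beta$ takes its values in $\beta_0\exp\g$, and
\begin{equation}\label{eq:AS}
 \trdeg_\CC\CC(\vct x,\beta)\ \ge\ \dim\g+\rank(\partial\vct x/\partial t).
\end{equation}
If the family is algebraic, then the ideal of relations between the internal angles is generated by the complex polynomials that vanish on $\beta_0\exp\g$.
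\end{theorem}

In Section~\ref{sec:closed} we need this result for functions other than angles, so we isolate the properties that are used. Consider square matrices indexed by a finite set with an integer-valued function $\dim$, and define degrees as before. Let $\beta$ be a matrix of analytic functions on $M$ that is the identity plus components of positive degree. Assume that its component of degree one is constant, and call its component of degree two $\Theta$. Define, entry by entry,
\[
 u(a,b)=e^{2\pi\ii\,\Theta(a,b)},\qquad A(a,b)=\frac{\D u(a,b)}{2\pi\ii\,u(a,b)}\in\Omega .
\]
We call $\beta$ a \emph{Schl\"afli system} if $\dd\beta=\beta\,\dd\Theta$ and $A\wedge A=0$, and we define its Lie algebra $\g$ as above. A block diagonal sum of Schl\"afli systems is again one. Its space $\g_2$ projects onto that of each block, because the annihilator of the projection is spanned by the rational forms on that block that are constant on $\Theta$. Hence its Lie algebra projects onto the Lie algebra of each block.

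\begin{lemma}\label{lem:flat}
The internal angles of an analytic family form a Schl\"afli system, and the entries of $u$ are algebraic over $\CC(\vct x)$.
\end{lemma}

\begin{proof}
For a planar angle, $\cos^2(2\pi\beta(F,G))$ is a rational function of $\vct x$, which gives the second claim. By~\eqref{eq:schlaefli} it remains to show $A\wedge A=0$. We may assume that the family consists of one cone; a polytope is treated in the same way after appending a coordinate $1$ to its vertices.

Let $Z$ be the real algebraic set of tuples $(\vct y_i)$ such that, for every face $F$, the $\vct y_i$ with $\vct x_i\in F$ span a space of dimension at most $\dim F$. We claim that every point of $Z$ close to a given $\vct x(t)$ generates a cone of the same labelled type. Indeed, the span attached to $F$ has dimension exactly $\dim F$ and is close to $L_F$. Take a normal vector that exposes $F$ and project it onto the orthogonal complement of this span. The result exposes a face of the new cone with the same labels and the same dimension as $F$. So the old face lattice embeds in the new one, preserving dimensions. In both lattices an interval of length two has exactly two inner elements. Hence changing one element in an old maximal chain produces an old maximal chain. Any two maximal chains of a face lattice are connected by such changes, and the claim follows.

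Let $Y$ be the complex Zariski closure of $\vct x(M)$. It is irreducible and defined over $\R$, and its real points lie in $Z$. Choose $t_0$ such that $\vct x(t_0)$ is a smooth point of $Y$. Near this point the real points of $Y$ form an analytic manifold $M'$ of dimension $\dim Y$, Zariski dense in $Y$, on which some of the coordinates $y_1,\dots,y_{\dim Y}$ form a chart. By the claim, $M'$ parametrizes an analytic family; we mark its data with a prime. Differentiating~\eqref{eq:schlaefli} gives $\dd\Theta'\wedge\dd\Theta'=0$ on $M'$. The chart is a transcendence basis of the field $\CC(\vct y,u')$. Therefore $A'\wedge A'$ is a combination of the forms $\D y_a\wedge\D y_b$, with the same coefficients as $\dd\Theta'\wedge\dd\Theta'$ has with respect to the $\dd y_a\wedge\dd y_b$. So $A'\wedge A'=0$ as a K\"ahler form of this field.

Composition with $\vct x$, near $t_0$, is a ring homomorphism $\CC[\vct y,u']\to\CC[\vct x,u]$. It is injective on $\CC[\vct y]$ by the definition of $Y$. As $\CC[\vct y,u']$ is a domain that is algebraic over $\CC[\vct y]$, it is injective altogether. It thus extends to a field embedding, which carries $A'$ to $A$.
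\end{proof}

\begin{proposition}\label{prop:AS}
A Schl\"afli system $\beta$ with Lie algebra $\g$ takes its values in $\beta_0\exp\g$, where $\beta_0$ is any one of its values. For any tuple $f=(f_1,\dots,f_s)$ in $\MM$,
\[
 \trdeg_\CC\CC(f,\beta,u)\ \ge\ \dim\g+\rank(\partial f/\partial t).
\]
\end{proposition}

\begin{proof}
The first claim holds because $\beta^{-1}\dd\beta=\dd\Theta$ has values in $\g$.

Let $V\subseteq\Omega$ be the span of the differentials of the entries of $f$, $\beta$ and $u$. Its dimension is the transcendence degree in question. The map $(\iota_1,\dots,\iota_p)\colon V\to\MM^p$ has rank at least $\rank(\partial f/\partial t)$, so it suffices to find $\dim\g$ independent forms in its kernel. The entries of
\[
 \omega=(\D\beta-\beta A)\,\beta^{-1}
\]
lie in this kernel, since $\iota_jA=\partial_j\Theta$. Apply $\D$ to $\D\beta=\omega\beta+\beta A$ and use $\D A=0$ and $A\wedge A=0$. This gives
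\begin{equation}\label{eq:MC}
 \D\omega=\omega\wedge\omega .
\end{equation}
In particular, $\mathcal L_j\omega=\iota_j(\omega\wedge\omega)+\D\iota_j\omega=0$ for all $j$.

Choose entries $\omega_1,\dots,\omega_r$ of $\omega$ that form a basis of the span of all entries, and write $\omega=\sum_aX_a\omega_a$ with matrices $X_a$ over $\MM$. We have to show $r\ge\dim\g$. From $0=\mathcal L_j\omega=\sum_a(\partial_jX_a)\,\omega_a$ we see that the $X_a$ are constant. Let $\h$ be their complex span. By~\eqref{eq:MC},
\[
 \sum_aX_a\,\D\omega_a=\sum_{a<b}[X_a,X_b]\;\omega_a\wedge\omega_b .
\]
The forms $\omega_a\wedge\omega_b$ are independent, so a linear form that vanishes on $\h$ vanishes on all $[X_a,X_b]$. Hence $\h$ is a Lie algebra.

Let $\theta_1,\dots,\theta_n$ be entries of $\Theta$ that form a basis, modulo constants, of the rational span of all entries. Then $\Theta$ is a constant plus $\sum_jN_j\theta_j$, with rational matrices $N_j$ that span $\g_2$. Put $u_j=e^{2\pi\ii\theta_j}$. Some power of each entry of $u$ is a constant times the corresponding product of integer powers of the $u_j$, so $A=\sum_jN_j\,\D u_j/(2\pi\ii u_j)$. The matrix $\omega$ has no components of degree less than two, and its component of degree two is
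\[
 \D\Theta-A=\sum_jN_j\Big(\D\theta_j-\frac{\D u_j}{2\pi\ii u_j}\Big).
\]
By Lemma~\ref{lem:ros}, a linear form that vanishes on the degree two components of all $X_a$ vanishes on all $N_j$. So $\h$ contains, for each $j$, an element $Y_j$ equal to $N_j$ plus terms of higher degree. Choose a basis of $\g$ consisting of iterated commutators of the $N_j$. The same commutators of the $Y_j$ lie in $\h$ and have these basis elements as their terms of lowest degree. They are therefore independent, and $r\ge\dim\h\ge\dim\g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
The first two claims follow from Lemma~\ref{lem:flat} and Proposition~\ref{prop:AS} with $f=\vct x$. For an algebraic family take $f=t$. Since $u$ is algebraic over $\CC(t)$, we find that $\CC(t,\beta)$ has transcendence degree at least $\dim\g$ over $\CC(t)$. The coordinate ring of $\beta_0\exp\g$ over $\CC(t)$ is a polynomial ring in $\dim\g$ variables, so evaluation at $\beta$ is injective on it.
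\end{proof}

\begin{remark}
That the Schl\"afli formula exhibits volumes as iterated integrals of logarithmic forms is due to Aomoto~\cite{Aom}. The underlying algebraic structure appears in the work of Sah~\cite{Sah} and Goncharov~\cite{Gon99} on scissors congruence. Proposition~\ref{prop:AS} is a unipotent form of the Ax--Schanuel principle, which is known in great generality for variations of mixed Hodge structure~\cite{Chiu,GK}. The direct proof given here follows Ax~\cite{Ax}, with a Maurer--Cartan form used as in~\cite{BCFN}. The contribution of this article lies in the determination of $\g$, and with it of the relations, in the sections that follow.
\end{remark}

\section{Solid angles and dissections}\label{sec:solid}

There is an obvious way to produce relations between solid angles. Let $K_1,\dots,K_n\subseteq\R^d$ be cones, of any dimensions and not necessarily pointed. Suppose that for some subspace $W$ and some constants $c_i,c$,
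\begin{equation}\label{eq:dissect}
 \sum_{i\colon\lin(K_i)=W}c_i\,\frac{1_{K_i}(\vct y)+1_{K_i}(-\vct y)}2=c\qquad\text{for almost all }\vct y\in W .
\end{equation}
Then $\sum_ic_i\,\alpha(\T K_i)=c$ for all invertible $\T$, where the sum is over the same indices. We call this a \emph{dissection relation}.

\begin{theorem}\label{thm:solid}
For any cones $K_1,\dots,K_n\subseteq\R^d$, the ideal of relations between the functions $\T\mapsto\alpha(\T K_i)$ is generated by the dissection relations.
\end{theorem}

Internal angles are solid angles of tangent cones, and external angles are determined by $\gamma=\beta^{-1}\zeta$. So for the linear images of any finite collection of polyhedra, all relations between internal and external angles follow from dissection relations and~\eqref{eq:M}. This covers, for instance, the Klivans--Swartz relation~\cite{KS} and its generalization in~\cite[Thm.~6.1]{AL}. For the solid angles in an arrangement the result is particularly simple.

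\begin{corollary}\label{cor:arr}
Let $F$ run over the faces of the regions of a linear hyperplane arrangement. The relations between the solid angles $\alpha(\T F)$ are generated by $\alpha(\T F)=\alpha(-\T F)$ and by $\sum_{\lin(F)=L}\alpha(\T F)=1$, with $L$ in the intersection lattice.
\end{corollary}

\begin{proof}
The faces that span $L$ cover $L$ and have disjoint relative interiors. So~\eqref{eq:dissect} holds precisely when $c_F+c_{-F}=2c$ for all of them.
\end{proof}

\begin{example}
The $2^d$ orthant probabilities of a centred Gaussian vector in $\R^d$ depend on only $\binom d2$ correlations. Nevertheless, they satisfy no algebraic equations except those implied by their symmetry and by their sum being one.
\end{example}

For the proof of Theorem~\ref{thm:solid} we need to understand the planar angles. Call $(L_F,L_G)$ the \emph{type} of a pair of faces $F<G$.

\begin{lemma}\label{lem:types}
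Consider the linear images of finitely many polyhedra. No planar angle is constant. If a linear combination of planar internal angles, with constant coefficients, is constant, then so is its part of each type.
\end{lemma}

\begin{proof}
The angles are functions of $\vct Q=\T^{\top}\T$, which ranges over an open set of symmetric matrices. For a subspace $L$, let $\Delta_L$ be the Gram determinant of a fixed basis of $L$ with respect to $\vct Q$, and let $\Delta_{\vct0}=1$. If $L\ne\vct0$, then $\Delta_L$ is an irreducible polynomial in $\vct Q$, since the determinant of a generic symmetric matrix is irreducible. Distinct subspaces give non-proportional polynomials: if $L\not\subseteq L'$, then a positive semidefinite $\vct Q$ whose kernel is spanned by a vector of $L\setminus L'$ has $\Delta_L=0\ne\Delta_{L'}$.

Let $\beta(F,G)=\varphi/2\pi$ be a planar angle of type $(U,W)$. Then $\varphi$ is the angle between two fixed vectors in $W/U$, measured in the inner product induced by $\vct Q$. Their Gram matrix $S$ is a Schur complement. It depends rationally on $\vct Q$ and ranges over an open set, so $\varphi$ is not constant. Its determinant is a constant multiple of $\Delta_W/\Delta_U$. Hence $\cot\varphi=S_{12}/\sqrt{\det S}$ is a rational function times $\sqrt{\Delta_U\Delta_W}$, and
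\[
 \dd\varphi=-\frac{\dd\cot\varphi}{1+\cot^2\varphi}=\sqrt{\Delta_U\Delta_W}\cdot(\text{a rational $1$-form in }\vct Q).
\]
Distinct types give distinct classes $\Delta_U\Delta_W$ modulo squares in $\CC(\vct Q)$. Square roots from distinct classes are linearly independent over this field, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solid}]
Let $P_i=K_i\cap[-1,1]^d$, and let $F_i$ be the face of $P_i$ that has the origin in its relative interior. Then $\alpha(\T K_i)$ is the entry $\beta(F_i,P_i)$ for the linear images of $P_1,\dots,P_n$. Let $\g$ be the Lie algebra of this family.

Say that a matrix has type $(U,W)$ if it is supported on pairs of this type. By Lemma~\ref{lem:types}, the space $\g_2$ is spanned by matrices that have a type. Let $X$ and $Y$ have types $(U,W)$ and $(U',W')$. If $W\ne U'$, then $XY=0$. If $W=U'$, then $XY$ has type $(U,W')$, and $YX=0$ because $\dim W'>\dim U$. In both cases,
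\begin{equation}\label{eq:assoc}
 XY=0\quad\text{or}\quad XY=[X,Y].
\end{equation}
By induction, $\g$ contains all products of typed elements of $\g_2$, and it is spanned by these. So $\g$ is closed under multiplication, $\exp\g=1+\g$, and the variety in Theorem~\ref{thm:trans} is the affine subspace $\beta_0+\beta_0\g$.

If $X$ has type $(U,W)$, then $\beta_0X$ is supported on the columns $G$ with $L_G=W$. The affine subspace is therefore a product, with one factor for each $W$, and so is its projection to the coordinates $(F_i,P_i)$. By Theorem~\ref{thm:trans}, the relations between the $\alpha(\T K_i)$ are generated by the affine equations of this projection. These can be taken in the form $\sum_ic_i\,\alpha(\T K_i)=c$, with constant coefficients and with all cones involved spanning the same subspace $W$.

It remains to show that such an equation is a dissection relation. Let $h$ be the difference of the two sides of~\eqref{eq:dissect}. The equation says that
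\[
 \int_Wh(\vct y)\,e^{-\langle\vct y,\vct Q\vct y\rangle/2}\,\dd\vct y=0
\]
for all $\vct Q$ in an open set. Differentiating repeatedly with respect to $\vct Q$ shows that $h$ is orthogonal, for a Gaussian measure on $W$, to all even polynomials. Being even, it is also orthogonal to the odd ones. As polynomials are dense in Gaussian $L^2$, we get $h=0$ almost everywhere.
\end{proof}

\section{The relations of Sommerville, McMullen and Gram}\label{sec:complete}

The relations of Section~\ref{sec:classical} hold for every polyhedron with a given face lattice. Conversely, a polynomial identity that holds throughout a combinatorial type is in particular a relation for the families of Example~\ref{ex:families}. The two theorems of this section therefore show that the classical relations are complete for every combinatorial type. In both, the variables are the angles of positive length.

\begin{theorem}\label{thm:cones}
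For the linear images of any pointed cone $C$, the ideal of relations between the internal and external angles is generated by~\eqref{eq:S} and~\eqref{eq:M}. The even internal angles are algebraically independent over $\CC(\T)$, and so are the even external angles.
\end{theorem}

\begin{proof}
A face of a cone is determined by its linear span, so there is at most one pair of faces of each type. By Lemma~\ref{lem:types}, the space $\g_2$ contains all $E_{FG}$ of degree two. Since $E_{FG}=[E_{FH},E_{HG}]$ for $F<H<G$, we obtain $\g=\mathfrak e$.

Let $b$ be an element of the incidence algebra with unit diagonal, and write $b=\beta_0X$. Then $\zeta\overline b=\zeta\overline{\beta_0}\,\overline X=\beta_0\overline X$. So $b$ satisfies~\eqref{eq:S} if and only if $X=\overline X$, that is, $X\in1+\mathfrak e=\exp\g$. The equations~\eqref{eq:S} are affine, so they generate the ideal of their solution set. By Theorem~\ref{thm:trans} they generate all relations between the internal angles. The entries of $\beta^{-1}$ are polynomials in those of $\beta$, so~\eqref{eq:M} reduces any relation involving $\gamma$ to one in $\beta$ alone.

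The field generated by the angles has transcendence degree $\dim\mathfrak e$ over $\CC(\T)$. By Section~\ref{sec:classical} it is generated by the $\dim\mathfrak e$ even internal angles, and also by the even external ones. This gives the last claim.
\end{proof}

\begin{example}
A simplicial cone of dimension $d$ is determined up to congruence by $\binom d2$ parameters, but it has $\frac12(3^d+1)-2^d$ algebraically independent angles.
\end{example}

The intrinsic volumes of the faces $G$ of a cone satisfy
\begin{equation}\label{eq:gru}
 \sum_kv_k(G)=1,\qquad(-1)^kv_k(G)=\sum_{F\le G}(-1)^{\dim F}v_k(F),
\end{equation}
where $v_k(F)=0$ for $k>\dim F$. The second identity is due to Gr\"unbaum~\cite{Gru}, see~\cite[Cor.~4.3]{AL}.

\begin{corollary}\label{cor:iv}
For any pointed cone $C$, the relations between the intrinsic volumes $v_k(\T G)$, where $G$ is a face of $C$ and $0\le k\le\dim G$, are generated by~\eqref{eq:gru}.
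\end{corollary}

\begin{proof}
If $\dim G-k$ is odd, then~\eqref{eq:gru} expresses $v_k(G)$ through the proper faces of $G$. It also expresses $v_{\dim G}(G)$ through the other $v_k(G)$. So it suffices to show that the $v_k(G)$ with $\dim G-k$ even and positive are algebraically independent.

List the faces by increasing dimension. For a face $G$, let $\K$ be the field generated over $\CC(\T)$ by all angles of the preceding faces. It contains their intrinsic volumes, and it is generated by their even external angles. By Theorem~\ref{thm:cones}, the even angles $\gamma(F,G)$ are algebraically independent over $\K$. By~\eqref{eq:iv}, the $v_k(G)$ in question are non-zero linear forms over $\K$ in disjoint sets of these angles. So they are algebraically independent over $\K$, and the claim follows by induction.
\end{proof}

For polytopes, linear images are not enough, because parallel faces can give rise to additional dissection relations. These disappear under projective transformations.

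\begin{theorem}\label{thm:polytopes}
For the projective images of any convex polytope $P$, the ideal of relations between the internal and external angles is generated by~\eqref{eq:S}, \eqref{eq:M} and~\eqref{eq:G}.
\end{theorem}

\begin{lemma}\label{lem:polygon}
For the projective images of $P$, a linear combination of planar internal angles, with real constant coefficients, is constant only if it is a combination of the angle sums of the two-dimensional faces.
\end{lemma}

\begin{proof}
We first fix $\vct a$ so that no two faces of the same dimension $j\ge1$ have parallel images. Let $\widehat F\subseteq\R^{d+1}$ be the span of $F\times\{1\}$, and let $H_{\vct a}=(\vct a,1)^\perp$. The images of two distinct $j$-faces $F,F'$ are parallel only if $\widehat F\cap H_{\vct a}=\widehat{F'}\cap H_{\vct a}$. Comparing dimensions, this forces $\widehat F\cap\widehat{F'}$ to be a $j$-dimensional subspace of $H_{\vct a}$, which fails for generic $\vct a$.

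Now let only $\T$ vary, and apply Lemma~\ref{lem:types}. A planar angle $\beta(F,G)$ with $\dim F\ge1$ is the only one of its type, so its coefficient is zero. Each remaining type consists of the angles of a single polygon, which has no two parallel edges. Let $(r_j,s_j)$ be its edge vectors in cyclic order, in linear coordinates $(r,s)$ for which all $s_j\ne0$. Up to a factor, the quadratic form that $\T$ induces on the plane of the polygon is $|r+zs|^2$, where $z$ ranges over an open subset of the upper half-plane. Put $\varphi_j=\operatorname{Im}\log(r_j+zs_j)$. Up to an additive constant and a common factor, the angle between the edges $j$ and $j+1$ is $\varphi_{j+1}-\varphi_j$. If this angle has coefficient $c_j$, then $\sum_j(c_{j-1}-c_j)\varphi_j$ is constant. A holomorphic function with constant imaginary part is constant, so
\[
 \sum_j\frac{c_{j-1}-c_j}{z+r_j/s_j}=0 .
\]
The poles are distinct, and hence all $c_j$ are equal.
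\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytopes}]
Let $w$ be the row vector with entry $1$ at the vertices and $0$ at all other faces, and let $\mathfrak k=\{X\in\mathfrak e: wX=0\}$. This space is closed under multiplication, so $\exp\mathfrak k=1+\mathfrak k$. By Lemma~\ref{lem:polygon}, its part of degree two is $\g_2$, and so $\g\subseteq\mathfrak k$.

As in the proof of Theorem~\ref{thm:cones}, the algebra $\g$ contains every $E_{FG}\in\mathfrak e$ with $\dim F\ge1$. Let $G$ be a face of even dimension at least four, and let $v,v'$ be adjacent vertices of $G$. They lie in a two-dimensional face $H$ of $G$, and
\[
 E_{vG}-E_{v'G}=[E_{vH}-E_{v'H},E_{HG}]\in\g .
\]
Since the graph of $G$ is connected, it follows that $\g=\mathfrak k$.

Let $s$ be the row vector with entries $(-1)^{\dim F}$. Gram's relations say that $s\beta=w$. As before, $b=\beta_0X$ satisfies~\eqref{eq:S} if and only if $X\in1+\mathfrak e$. Since $sb=wX$, it satisfies~\eqref{eq:G} if and only if $wX=w$. So the affine equations~\eqref{eq:S} and~\eqref{eq:G} define $\beta_0\exp\g$. We conclude with Theorem~\ref{thm:trans}, eliminating $\gamma$ by~\eqref{eq:M}.
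\end{proof}

\section{Closed formulas for angles and intrinsic volumes}\label{sec:closed}

Solid angles of cones of dimension at most three are elementary functions. In dimension four there are formulas involving the dilogarithm~\cite{Cox}, in dimension six the trilogarithm~\cite{Kel,Gon99}, and in general multiple polylogarithms~\cite{Rud}; some of these are stated for the hyperbolic analogue. Theorem~\ref{thm:cones} excludes an algebraic formula for an even angle in terms of the other even angles of the same cone. A closed formula, however, could involve other cones, whose shape may itself depend on angles, exponentials and logarithms computed earlier. In this section we exclude such formulas as well.

Fix $m\ge2$ and a ball $M\subset GL_d(\R)$. A \emph{tower of order $m$} is a chain of fields $\CC(\T)=\K_0\subseteq\K_1\subseteq\dots\subseteq\K_r\subseteq\MM$ in which $\K_{j+1}$ is generated over $\K_j$ by one of the following:
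\begin{enumerate}
 \item an element that is algebraic over $\K_j$;
 \item the exponential $e^f$ of an analytic function $f\in\K_j$;
 \item a logarithm of an analytic function $f\in\K_j$ without zeros;
 \item the angles of an analytic family of pointed cones of dimension less than $2m$ whose coordinates lie in $\K_j$;
 \item if $m\ge4$, the functions $\log f,\Li_1(f),\dots,\Li_k(f)$, where $k$ is arbitrary and $f\in\K_j$ is analytic and omits the values $0$ and $1$.
\end{enumerate}
Here $\Li_k(z)=\sum_{n\ge1}z^n/n^k$ are the classical polylogarithms, continued analytically along a common path. A function is \emph{elementary} if, on some ball, it lies in a tower that uses only the first three kinds of step.

\begin{theorem}\label{thm:closed}
Let $C\subseteq\R^d$ be a pointed cone. The even internal angles of $\T C$ of length at least $2m$ are algebraically independent over the top field of every tower of order $m$. The same holds for the even external angles of length at least $2m$.
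\end{theorem}

The idea is to compare two bounds. A tower cannot have larger transcendence degree than the dimension of the Lie algebra of the functions used to build it. Adding the angles of $C$ enlarges this Lie algebra, and then Proposition~\ref{prop:AS} forces the transcendence degree to grow.

To each step other than (1) we attach a Schl\"afli system. For (2) and (3) we take the $2\times2$ system whose entry of degree two is $f/2\pi\ii$ or $(\log f)/2\pi\ii$, respectively. For (4) we take the internal angles, using Lemma~\ref{lem:flat}. For (5) we take the index set $\{0,\dots,k\}$ with $\dim a=2a$, unit diagonal, and
\[
 \beta(0,b)=\frac{\Li_b(f)}{(2\pi\ii)^b},\qquad\beta(a,b)=\frac1{(b-a)!}\Big(\frac{\log f}{2\pi\ii}\Big)^{b-a}\qquad(1\le a\le b\le k).
\]
In this case $\dd\beta=\beta\,\dd\Theta$ follows from $\dd\Li_b(f)=\Li_{b-1}(f)\,\dd f/f$. The non-trivial entries of $u$ are $f$ and $1/(1-f)$, so all entries of $A$ are multiples of $\D f$, and $A\wedge A=0$. The Lie algebra of this system lies in the span of $\sum_{a\ge1}E_{a,a+1}$ and the $E_{0b}$, $b\geq 1$. Its commutators lie in the span of the $E_{0b}$, and therefore commute with each other.

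Let $\beta^{(j)}$ be the block diagonal sum of the systems attached to the first $j$ steps, and let $\g^{(j)}$ be its Lie algebra. The entries of $\beta^{(j)}$ lie in $\K_j$, and those of the corresponding matrix $u^{(j)}$ are algebraic over $\K_j$.

\begin{lemma}\label{lem:tower}
For all $j$ we have $\trdeg_{\K_0}\K_j\le\dim\g^{(j)}$.
\end{lemma}

\begin{proof}
The projection $\g^{(j+1)}\to\g^{(j)}$ is surjective. Let $\kappa$ be the dimension of its kernel. It suffices to show $\trdeg_{\K_j}\K_{j+1}\le\kappa$, which is clear for step (1).

In step (2), suppose first that $f/2\pi\ii$ is a constant plus a rational combination of the degree two entries of $\beta^{(j)}$. Then $e^f$ is algebraic over $\CC(u^{(j)})$, and hence over $\K_j$. Otherwise the part of degree two of the Lie algebra gains a dimension, and $\kappa\ge1$.

In steps (3) to (5), the field $\K_{j+1}$ is generated over $\K_j$ by the entries of
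\[
 X=\log\big((\beta_0^{(j+1)})^{-1}\beta^{(j+1)}\big).
\]
By Proposition~\ref{prop:AS} this matrix has values in $\g^{(j+1)}$, and its projection to $\g^{(j)}$ has entries in $\K_j$. So $\kappa$ further linear coordinates of $X$ generate $\K_{j+1}$ over $\K_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $\beta$ be the matrix of internal angles of $\T C$; its Lie algebra is $\mathfrak e$. For $F\le G$, the angles within $[F,G]$ are those of the orthogonal projection of $\T G$ onto $(\T L_F)^\perp$, a pointed cone whose generators depend rationally on $\T$. After extending the tower by steps of kind (4), we may therefore assume that $\K_r$ contains all angles of $\T C$ of length less than $2m$. Let $N$ be the number of even internal angles of length at least $2m$. By Section~\ref{sec:classical} these generate $\K_r(\beta)$ over $\K_r$, and so do the $N$ corresponding external angles. It is thus enough to show $\trdeg_{\K_r}\K_r(\beta)\ge N$.

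For a graded Lie algebra $\g$, let $J(\g)$ be the part of degree at least $2m$ of $\g$ if $m\le3$, and of $[[\g,\g],[\g,\g]]$ if $m\ge4$. A surjective homomorphism of graded Lie algebras maps $J$ onto $J$. We have $J=0$ for the systems in steps (2) to (4), which have no entries of degree $2m$ or more, and for those in step (5), where commutators commute. Hence $J(\g^{(r)})=0$. On the other hand, $J(\mathfrak e)$ is spanned by all $E_{FG}\in\mathfrak e$ of degree at least $2m$. For $m\ge4$ this follows from $E_{FG}=[E_{FH},E_{HG}]$ with $\dim H=\dim F+4$, where both factors are themselves commutators. So $\dim J(\mathfrak e)=N$.

Let $\g^*$ be the Lie algebra of the block diagonal sum of $\beta^{(r)}$ and $\beta$. Then $J(\g^*)$ lies in the kernel of the surjection $\g^*\to\g^{(r)}$ and maps onto $J(\mathfrak e)$. By Proposition~\ref{prop:AS} with $f=\T$, and by Lemma~\ref{lem:tower},
\[
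 \trdeg_{\K_0}\K_r(\beta)\ \ge\ \dim\g^*\ \ge\ \dim\g^{(r)}+N\ \ge\ \trdeg_{\K_0}\K_r+N.\qedhere
\]
\end{proof}

\begin{remark}
The obstruction to classical polylogarithms used here, a non-zero commutator of commutators, is dual to the one known from Goncharov's work in weight four~\cite{Gon94}. In that form it applies to polynomial expressions in polylogarithms of algebraic arguments. Lemma~\ref{lem:tower} and Proposition~\ref{prop:AS} are what allow nested and transcendental arguments, in the spirit of Rosenlicht's treatment of elementary functions~\cite{Ros}.
\end{remark}

\subsection{Applications}
Let $C\subseteq\R^d$ be a pointed cone of dimension $d$. We can now say which of its intrinsic volumes admit a closed formula.

\begin{corollary}\label{cor:closed}
Let $m\ge2$. The function $\T\mapsto v_k(\T C)$ lies in a tower of order $m$ if and only if $k<2m$ and $d-k<2m$. The statistical dimension $\delta(\T C)$ lies in a tower of order $m$ if and only if $d<2m$.
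\end{corollary}

\begin{proof}
The conditions are sufficient by~\eqref{eq:iv}. For the converse, extend a given tower so that it contains all angles of length less than $2m$. By Theorem~\ref{thm:closed} it is enough to write the function as a polynomial in the even internal angles, or in the even external ones, and to find an angle of length at least $2m$ with respect to which the partial derivative is a non-zero function of $\T$. We use the expressions from Section~\ref{sec:classical}.

Let $k\ge2m$ and fix $F\in\F_k(C)$. Consider the angle $\beta(\vct0,F)$ if $k$ is even, and $\beta(R,F)$ for a ray $R$ of $F$ if $k$ is odd. In~\eqref{eq:iv} it occurs only in the factor $\beta(\vct0,F)$, so the derivative of $v_k$ is $\gamma(F,C)$ or $\frac12\gamma(F,C)$, which is positive. If $d-k\ge2m$, the same argument applies to $\gamma(F,C)$, or to $\gamma(F,H)$ for a facet $H\supseteq F$.

For the statistical dimension let $d\ge2m$. If $d$ is even, then $\beta(\vct0,C)$ occurs only in $v_0$ and $v_d$, and the derivative of $\delta$ is $d$. If $d$ is odd and $F$ is a facet, then $\beta(\vct0,F)$ occurs only in $v_0$ and $v_{d-1}$, and the derivative is $(d-1)/2$.
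\end{proof}

Taking $m=2$, and recalling that angles of length at most three are elementary, we find that $v_k(\T C)$ is elementary exactly when $k\le3$ and $d-k\le3$. In particular, for $d\ge4$ neither the solid angle nor the statistical dimension is elementary, and for $d\ge7$ no intrinsic volume is. Taking $m=4$, for $d\ge8$ neither the solid angle nor the statistical dimension can be written in terms of elementary functions and classical polylogarithms. When $C$ is the orthant, the solid angle is the orthant probability of a centred Gaussian vector, viewed as a function of its covariance matrix. For this probability, then, the classical reduction from odd dimensions to lower ones has no counterpart in any even dimension $d\ge4$.

\end{document}
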